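# Tight Quasi-Polynomial Hardness of Universal Portfolios with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to compete with the best constant rebalanced portfolio of $n$ assets over $T$ days when trades pay a proportional commission $c$. Blum and Kalai obtained regret $O(n\log T)$ in time exponential in $n$, and the polynomial-time method of Kalai and Vempala left the case $c>0$ open. We give a negative answer under standard hardness assumptions. For every fixed $c\in(0,1/2]$, any polynomial-time strategy with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ would solve learning parity with noise in dimension $m$ in time $2^{O(\sqrt m)}$, with a similar consequence for learning with errors. We then construct a deterministic strategy with regret $O(n\log(T+n))$ and running time $n^{\log T/(2\log(1/c))}\,\mathrm{poly}(n,T)$. This exponent is optimal up to a constant factor if learning noisy $k$-sparse parities of $d$ variables takes time $d^{\Omega(k)}$.

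## 1 INTRODUCTION

We study an investor who trades $n$ assets for $T$ days and loses a fraction $c\in(0,1/2]$ of every amount moved between assets. A *constant rebalanced portfolio* (CRP) trades back to the same proportions $b$ at the end of each day. Write $W_T(b)$ for its final wealth and $V_T$ for that of the investor, both net of commissions. Prices are arbitrary and are revealed one day at a time. The investor's regret is

$$\max_b\ \log W_T(b)-\log V_T. \tag{1}$$

With unlimited computation, (1) can be kept at $O(n\log T)$ (Blum and Kalai, 1999). Our question is: *Can a sublinear regret be guaranteed in polynomial time, and if not, how much time is needed?*

Section 1.1 explains why commissions obstruct the known efficient methods. Section 1.2 describes the results.

### 1.1 Motivation

Without commissions, Cover (1991) obtained logarithmic regret by averaging over all CRPs. Kalai and Vempala (2002) computed this average in polynomial time by log-concave sampling. Later algorithms replaced sampling with convex optimization (Luo et al., 2018; Zimmert et al., 2022; Jézéquel et al., 2022). All of these efficient methods use the concavity of $\log W_T$.

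Blum and Kalai (1999) showed that Cover's guarantee survives commissions. Their strategy takes time $T^{O(n)}$ in the worst case. Kalai and Vempala (2002) do not cover it, and the loss of log-concavity is a recognized obstacle (Orton, 2021, Section 4).

**Example 1.1.** Take two assets and two days, with price relatives $(\frac1{1-c},1)$ and $(1,\frac1{1-c})$. Lemma 2.2 below gives $W_2(b)=1/((1-cb_1)(1-cb_2))$. The wealth is largest at the two endpoints of the simplex and smallest at its midpoint.

Subsequent work on commissions changes the benchmark or the cost. Iyengar (2005), Kozat and Singer (2011) and Huang et al. (2015) consider policies that rebalance only occasionally. Das et al. (2013) obtain a convex problem by penalizing changes in the target proportions, a penalty that does not charge for the trades a CRP makes. We know of no published strategy that has sublinear regret (1), with polynomial dependence on $n$, and runs in time subexponential in $n$.

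Nonconcavity alone does not rule one out. A strategy need not identify a good CRP, and it may save commissions by trading in some quite different way. Indeed, we show that approximating the best CRP is NP-hard, although matching its wealth takes only quasi-polynomial time. A lower bound must therefore cover every way of trading.

### 1.2 Contributions

The first and main contribution is a lower bound for arbitrary strategies. We show that any strategy with small regret can detect a correlation between a label and a sparse parity (Theorem 4.2). Hence polynomial time is impossible unless both learning parity with noise (LPN) and learning with errors (LWE) have algorithms far faster than the known ones (Corollary 4.3). The hard markets have daily price changes of only $O(c)$.

The second contribution is a quantitative form of this bound. If noisy $k$-sparse parities need time $d^{\Omega(k)}$, then the required time is $n^{\Omega(\log T/\log(1/c))}$, even for commissions as small as $n^{-o(1)}$ (Corollary 4.4). We also rule out the sampling approach under the worst-case assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Proposition 4.5).

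The last contribution is a strategy that matches this exponent up to a constant factor and has regret $O(n\log(T+n))$ (Theorem 5.2). Under the sparse parity assumption, logarithmic regret and regret $\mathrm{poly}(n)\,T^{0.99}$ thus have the same computational price, up to a constant in the exponent. Complete proofs appear in Appendix B.

## 2 THE SOLVENCY CONE

We write $[n]=\{1,\dots,n\}$, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. The all-ones vector is $\mathbf 1$, the inner product is $x\cdot y$, and the coordinatewise product is $x\circ y$. For $A\subseteq[n]$, let $x(A)=\sum_{i\in A}x_i$. Logarithms are natural and $r^+=\max\{r,0\}$.

A vector $h\in\mathbb R^n_+$ records the value held in each asset. It can be exchanged for $v\in\mathbb R^n_+$ if the net proceeds of the sales pay for the purchases:

$$\sum_i(v_i-h_i)^+\le(1-c)\sum_i(h_i-v_i)^+. \tag{2}$$

Charging purchases instead of sales, or charging both, only reparametrizes $c$. Following Kabanov (1999), we express (2) through a cone.

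**Definition 2.1.** The set of *shadow prices* is $S=[1-c,1]^n$. The *solvency cone* is
$$K=\{y\in\mathbb R^n\mid s\cdot y\ge0\text{ for all }s\in S\}.$$

Minimizing $s\cdot(h-v)$ one coordinate at a time shows that (2) is equivalent to $h-v\in K$. Thus a trade is allowed exactly when it creates no value at any shadow price.

For $b\in\Delta_n$ and price relatives $x\in\mathbb R^n_+$, the one-day growth factor of the CRP $b$ is
$$g(b,x)=\max\{\gamma\ge0\mid x\circ b-\gamma b\in K\}.$$

**Lemma 2.2.** *(i) We have $g(b,x)=\min_{s\in S}\frac{s\cdot(x\circ b)}{s\cdot b}$.*

*(ii) Let $s\in\{1-c,1\}^n$ and $\gamma=\frac{s\cdot(x\circ b)}{s\cdot b}$. Suppose that $x_i\ge\gamma$ whenever $s_i=1-c$, and $x_i\le\gamma$ whenever $s_i=1$. Then $g(b,x)=\gamma$.*

## 3 THE PORTFOLIO SELECTION PROBLEM

A strategy is given $c$ and $n,T\ge2$. It chooses $v_0\in\mathbb R^n_+$ with $\mathbf 1\cdot v_0\le1$. On day $t\in[T]$, it observes $x_t\in\mathbb R^n_+\setminus\{0\}$ and its holdings become $h_t=x_t\circ v_{t-1}$. It then chooses $v_t\in\mathbb R^n_+$ with $h_t-v_t\in K$. The quantities in (1) are

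$$V_T=\mathbf 1\cdot v_T,\qquad W_T(b)=\prod_{t=1}^Tg(b,x_t).$$

**Definition 3.1.** A possibly randomized strategy has *regret at most $R$* on a fixed sequence if (1) is at most $R$, either in expectation or with probability at least $1/2$. It is *universal* if there are constants $a>0$ and $\alpha\in(0,1]$ such that its regret is at most $n^aT^{1-\alpha}$ for all $n$, $T$ and all sequences.

**Remark 3.2.** The polynomial rate is essential. If we asked only for regret $o(T)$ with $n$ fixed, a strategy could be efficient by doing nothing unless $T$ is exponential in $n$.

Running times count arithmetic operations and random draws over all $T$ days.

## 4 LOWER BOUNDS

We reduce from the following testing problem. For $\xi\in\{\pm1\}^d$ and $J\subseteq[d]$, write $\xi_J=\prod_{i\in J}\xi_i$.

**Definition 4.1.** (Parity detection) Let $k\in[d]$ and $\lambda\in(0,1]$. Given independent samples of a random pair $(\xi,Y)\in\{\pm1\}^d\times\{\pm1\}$, distinguish between two cases.

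- *Null:* $Y$ is uniform and independent of $\xi$.
- *Planted:* $|\mathbb E[Y\xi_J]|\ge\lambda$ for some $J$ with $|J|=k$.

In both cases, the distribution of $\xi$ is arbitrary.

**Theorem 4.2.** (Reduction from parity detection) *Let $n=8d$ and $\rho=\lambda(c/22)^k$. Suppose that a strategy runs in time $\tau$ and has regret at most*
$$R\le\frac{\rho^2T}{16}-4$$
*on every sequence with entries in $[1-2c,1+10c]$. Then parity detection can be solved with error probability $\delta$ in time $O(T^2(\tau+nT)\log(2/\delta))$.*

The proof builds a market from small lotteries among the assets. The lotteries force a large family of CRPs to buy and sell the same assets. All these CRPs therefore face the same shadow price $s_t$, which encodes a sample $\xi_t$.

In the null case, the market is fair when valued at $s_t$, so no strategy can profit. In the planted case, a CRP in the family earns a bonus proportional to $Y_t/(s_t\cdot b)$. The function $1/(s_t\cdot b)$ has a degree-$k$ Fourier coefficient of size at least $(c/22)^k$, so some CRP grows exponentially. The strategy's final wealth then reveals the case.

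**Corollary 4.3.** (No polynomial-time strategy) *Fix $c\in(0,1/2]$ and $\lambda_0\in(0,1]$, and suppose that a universal strategy runs in time $\mathrm{poly}(n,T)$. Let $2\le q\le\exp(m)$ and let $w\in\mathbb Z_q^m$ be unknown. Consider samples $(u,u\cdot w+e)$, where $u\in\mathbb Z_q^m$ is uniform and $e\in\mathbb Z_q$ is independent noise with $\mathbb E\cos(2\pi e/q)\ge\lambda_0$. These samples can be distinguished from uniform ones in time $\exp(O(\sqrt{m\log q}))$.*

For $q=2$, this solves LPN at any constant noise rate below $1/2$ in time $2^{O(\sqrt m)}$. The best known bound, with unlimited samples, is $2^{O(m/\log m)}$ (Blum et al., 2003). For the LWE parameters of Regev (2009), it gives time $2^{O(\sqrt{m\log m})}$, whereas the known algorithms are exponential in $m$.

In the *noisy $k$-sparse parity* problem, $\xi$ is uniform and $Y$ is $\xi_J$ flipped with probability $1/4$. The goal is to recover the $k$-element set $J$. The known algorithms, such as that of Valiant (2015), take time $d^{\Omega(k)}$ for $k\le\sqrt d$.

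**Corollary 4.4.** (Lower bound on the exponent) *Let $n=8d$, let $c=c(n)\in(0,1/2]$ satisfy $\log(1/c)=o(\log n)$, and let $\log d/\log(1/c)\le k\le d$. Suppose that, for a constant $\beta\ge0$, a universal strategy runs in time*
$$n^{\beta\log T/\log(1/c)}\,\mathrm{poly}(n,T).$$
*Then noisy $k$-sparse parities can be learned in time $d^{(B\beta+o(1))k}$, where $B$ depends only on $a$ and $\alpha$.*

The offline problem is hard under a worst-case assumption.

**Proposition 4.5.** *Fix a rational $c\in(0,1/2]$, $a>0$ and $\alpha\in(0,1]$. Given $x_1,\dots,x_T$, it is NP-hard to approximate $\max_b\log W_T(b)$ within additive error $n^aT^{1-\alpha}$.*

**Remark 4.6.** (a) Let $\overline W$ be the average of $W_T$ over $\Delta_n$. A draw from the density proportional to $W_T$ has wealth at least $\overline W/4$ with probability at least $3/4$. Also, $\log\overline W\ge\max_b\log W_T(b)-O(n\log T)$ (Blum and Kalai, 1999). By Proposition 4.5, this density has no polynomial-time sampler unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

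(b) Correlation with a parity was used to prove hardness of agnostic halfspace learning by Kalai et al. (2008) and Klivans and Kothari (2014). Bounding the wealth of all strategies through a martingale inside the bid-ask spread is classical (Jouini and Kallal, 1995; Kabanov, 1999). The new element in Theorem 4.2 is the lottery market. Its martingale encodes arbitrary data, and it also gives the exact prices at which the relevant CRPs trade.

## 5 SHADOW AGGREGATION AND ITS REGRET

We now match Corollary 4.4. The strategy has three ingredients.

The first is an algorithm for the problem without commissions. Jézéquel et al. (2022, Theorem 1.1) give a deterministic online algorithm, VB-FTRL, that runs in time $\mathrm{poly}(n,T)$. It outputs $b_j\in\Delta_n$ with positive entries before seeing $z_j\in\mathbb R^n_+\setminus\{0\}$. On every sequence of at most $T$ vectors, it guarantees

$$\max_{b\in\Delta_n}\sum_j\log(b\cdot z_j)-\sum_j\log(b_j\cdot z_j)\le R_0,\qquad R_0=O(n\log(T+n)). \tag{3}$$

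The second ingredient turns a desired portfolio for each shadow price into one allowed trade.

**Lemma 5.1.** *Let $h\in\mathbb R^n_+\setminus\{0\}$ and $\epsilon>0$. Let $\psi:S\to\mathbb R^n_+$ satisfy $s\cdot\psi(s)=1$ for all $s$. Put $M=\lceil9n/\epsilon^2\rceil$. With $M$ evaluations of $\psi$ and $O(nM)$ further operations, one can find a distribution $\mu$ on at most $M$ points of $S$ such that*

$$v=\frac1{1+\epsilon}\,\mathbb E_{s\sim\mu}\big[(s\cdot h)\,\psi(s)\big] \tag{4}$$

*satisfies $h-v\in K$.*

The third ingredient handles the denominator in Lemma 2.2(i). Fix an integer $D\ge0$. For each list $\ell=(\ell_1,\dots,\ell_D)\in[n]^D$, define

$$\phi_\ell(s)=\sum_{j=0}^D\ \prod_{i=1}^j(1-s_{\ell_i})\ \in[1,2].$$

If the entries of $\ell$ are drawn independently from $b\in\Delta_n$, summing a geometric series gives

$$(s\cdot b)\,\mathbb E_\ell[\phi_\ell(s)]=1-(1-s\cdot b)^{D+1}. \tag{5}$$

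**Algorithm 1: Shadow Aggregation**

*Inputs:* $n,T,c,D$.

*Initialize:* Set $\epsilon=1/(T+1)$ and $h_0=\mathbf 1/n$. For each $\ell\in[n]^D$, set $\theta_{0,\ell}=\theta_{1,\ell}=n^{-D}$ and start two copies of VB-FTRL, with first outputs $b_{0,\ell}$ and $b_{1,\ell}$.

*For* $t=0,1,\dots,T$:

1. If $t\ge1$, observe $x_t$ and set $h_t=x_t\circ v_{t-1}$.
2. Define $p_t(s)=\sum_\ell\theta_{t,\ell}\,\phi_\ell(s)\,b_{t,\ell}$ and $\psi_t(s)=p_t(s)/(s\cdot p_t(s))$.
3. Apply Lemma 5.1 to $(h_t,\psi_t,\epsilon)$ to obtain $(\mu_t,v_t)$, and hold $v_t$.
4. If $t\ge1$, define $r_t(s,s')=\psi_{t-1}(s)\cdot(x_t\circ s')$. For each $\ell$, set
$$z_{t,\ell}=\mathbf 1+\frac14\,\mathbb E_{(s,s')\sim\mu_{t-1}\times\mu_t}\left[\phi_\ell(s)\left(\frac{x_t\circ s'}{r_t(s,s')}-s\right)\right],$$
$$\theta_{t+1,\ell}=\theta_{t-1,\ell}\,(b_{t-1,\ell}\cdot z_{t,\ell}).$$
Feed $z_{t,\ell}$ to the copy that produced $b_{t-1,\ell}$, and call its next output $b_{t+1,\ell}$.

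**Theorem 5.2.** *Algorithm 1 is a deterministic strategy with running time $(D+1)\,n^D\,\mathrm{poly}(n,T)$. On every sequence, its regret is at most*
$$8R_0+8D\log n+3c^{2D+2}T+3.$$
*In particular, for $D=\big\lceil\frac{\log T}{2\log(1/c)}\big\rceil-1$, it has regret $O(n\log(T+n))$ and running time*
$$n^{\log T/(2\log(1/c))}\,\mathrm{poly}(n,T).$$

We outline the argument. The number $b\cdot z_{t,\ell}$ is the relative return of a manager who puts a fraction $\phi_\ell(s)(s\cdot b)/4$ of its shadow wealth into $b$ and copies the algorithm with the rest. This return is linear in $b$, so (3) applies. By (5), the fraction is within $c^{D+1}/4$ of $1/4$ on average over the lists. Competing with all managers therefore means competing with $b$. The curvature of the logarithm makes the approximation error enter as a square.

**Remark 5.3.** (a) The running time is polynomial when $c\le T^{-\Omega(1)}$. For $c=0.01$ and $T\le10^8$, the choice $D=1$ already suffices.

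(b) The proof uses only that $S$ is a closed convex subset of $[1-c,1]^n$ that contains $\mathbf 1$ and admits polynomial-time projection. It therefore also covers asset-dependent commissions.

(c) Several devices come from earlier work. Lemma 5.1 is an instance of cone approachability by online gradient descent (Abernethy et al., 2011). Managers who partly copy the aggregate follow Freund et al. (1997) and Blum and Mansour (2007). Improper learning through polynomial expansions appears in Kalai et al. (2008) and Shalev-Shwartz et al. (2011). Interleaving two copies to absorb a one-day delay follows Weinberger and Ordentlich (2002).

## 6 CONCLUSIONS

A fixed proportional commission rules out polynomial-time universal portfolios, assuming that LPN or LWE cannot be solved in the time given by Corollary 4.3. Under the sparse parity assumption, the time required is $n^{\Theta(\log T/\log(1/c))}$, up to polynomial factors. The constant in this exponent remains open. Another question is whether the lower bound for arbitrary strategies follows from a generic assumption, such as the existence of one-way functions.

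## A TABLE OF NOTATIONS

| Notation | Description |
|---|---|
| $n,\ T,\ c$ | Number of assets, number of days, commission |
| $S,\ K$ | Shadow prices, solvency cone |
| $x_t,\ h_t,\ v_t$ | Price relatives, holdings before and after trading |
| $g(b,x),\ W_T(b)$ | Daily growth and final wealth of the CRP $b$ |
| $V_T$ | Final wealth of the strategy |
| $d,\ k,\ \lambda$ | Dimension, parity size and correlation in parity detection |
| $D,\ \phi_\ell$ | List length and list polynomials in Algorithm 1 |
| $R_0$ | Regret bound (3) without commissions |

## B SUPPLEMENTAL PROOFS

### B.1 Proof of Lemma 2.2

(i) The condition $x\circ b-\gamma b\in K$ says that $\gamma\,(s\cdot b)\le s\cdot(x\circ b)$ for all $s\in S$. Since $s\cdot b>0$, the formula follows.

(ii) By the sign conditions, $s$ minimizes $s'\mapsto\sum_is'_ib_i(x_i-\gamma)$ over $S$. The minimum is $0$ by the definition of $\gamma$. Hence $x\circ b-\gamma b\in K$, so $g(b,x)\ge\gamma$. Part (i) gives the reverse inequality. ∎

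### B.2 Proof of Theorem 4.2

#### B.2.1 The market

Let $\eta=\rho/8$, so that $\eta\le c/8$. Draw samples $(\xi_t,Y_t)$ for $t=0,\dots,T$, and put $\zeta_t=(\xi_t,-\xi_t)\in\{\pm1\}^{2d}$. Divide the $8d$ assets into groups $G_1,\dots,G_{2d}$ of size four, and divide each group into two fixed pairs.

On day $t$, the assets are partitioned into *pools*. If $\zeta_{t,i}=1$, each of the two pairs in $G_i$ is a pool. If $\zeta_{t,i}=-1$, the whole of $G_i$ is one pool. Every pool has exactly one *winner*, and we set

$$s_{t,j}=\begin{cases}1-c&\text{if $j$ is a winner on day $t$,}\\1&\text{otherwise.}\end{cases}$$

On day $0$, the winner of a pool is its first member. On day $t\ge1$, the winner of a pool $P$ is drawn with fresh randomness, and it equals $j\in P$ with probability $s_{t-1,j}/s_{t-1}(P)$. For $t\ge1$ and $j\in P$, define

$$y_{t,j}=(1-c)s_{t-1,j}+\mathbb I\{j\text{ wins on day }t\}\big(c\,s_{t-1}(P)+\eta Y_{t-1}|P|\big),\qquad x_{t,j}=\frac{y_{t,j}}{s_{t,j}}. \tag{6}$$

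The group $G_i$ has two winners if $\zeta_{t,i}=1$ and one otherwise. This gives the first identity below, and summing (6) over the pools of $G_i$ gives the second:

$$\frac{s_t(G_i)}4=1-\frac{3c}8-\frac c8\zeta_{t,i},\qquad\frac{y_t(G_i)}4=\frac{s_{t-1}(G_i)}4+\eta Y_{t-1}. \tag{7}$$

Next we bound the prices. A winner $j\in P$ has
$$y_{t,j}=s_{t-1,j}+c\,s_{t-1}(P\setminus\{j\})+\eta Y_{t-1}|P|.$$
The first two terms sum to at least $1$. This is clear if $s_{t-1,j}=1$. Otherwise $j$ also won on day $t-1$. Its partner then did not win on that day, so the partner has shadow price $1$ in $s_{t-1}$, and it belongs to $P$.

Since $|P|\le4$ and $4\eta\le c/2$, a winner satisfies $1-c/2\le y_{t,j}\le1+4c$. Therefore

$$x_{t,j}\in\Big[\frac{1-c/2}{1-c},\frac{1+4c}{1-c}\Big]\ \text{ for winners},\qquad x_{t,j}\in\big[(1-c)^2,\,1-c\big]\ \text{ otherwise}. \tag{8}$$

Both intervals lie in $[1-2c,1+10c]$. Run the strategy on $x_1,\dots,x_T$ and record
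$$Z=\big(\log(s_T\cdot v_T)\big)^+.$$
Wealth grows by a factor of at most $6$ per day, so $0\le Z\le2T$.

#### B.2.2 The null case

Fix $t\ge1$. Condition on the strategy's random bits, on $\xi_0,\dots,\xi_T$, on $Y_0,\dots,Y_{t-2}$, and on the winners before day $t$. This fixes $s_{t-1}$, $v_{t-1}$ and the pools of day $t$.

The sign $Y_{t-1}$ is still uniform and independent of the winners of day $t$. By (6), the conditional mean of $y_{t,j}$ is
$$(1-c)s_{t-1,j}+\frac{s_{t-1,j}}{s_{t-1}(P)}\,c\,s_{t-1}(P)=s_{t-1,j}.$$

Since $h_t-v_t\in K$, we have $s_t\cdot v_t\le s_t\cdot h_t=y_t\cdot v_{t-1}$. Thus $\mathbb E[s_t\cdot v_t]\le\mathbb E[s_{t-1}\cdot v_{t-1}]$, and by induction $\mathbb E[s_T\cdot v_T]\le1$. The inequality $(\log r)^+\le r/e$ yields

$$\mathbb E Z\le1/e. \tag{9}$$

#### B.2.3 The planted case

Let $J$ be as in Definition 4.1. For $\omega\in\{\pm1\}^J$, let $b^\omega$ be uniform on the $4k$ assets whose groups correspond to the features $\omega_i\xi_i$, $i\in J$. By (7),

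$$s_t\cdot b^\omega=\sigma_\omega(\xi_t),\qquad y_t\cdot b^\omega=\sigma_\omega(\xi_{t-1})+\eta Y_{t-1},$$

where

$$\sigma_\omega(\xi)=1-\frac{3c}8-\frac c{8k}\sum_{i\in J}\omega_i\xi_i\ \in\Big[1-\frac c2,\,1-\frac c4\Big].$$

Let $\gamma_t=(y_t\cdot b^\omega)/(s_t\cdot b^\omega)$. As $\eta\le c/8$,
$$1-c\le\gamma_t\le\frac1{1-c/2}\le\frac{1-c/2}{1-c}.$$
By (8), Lemma 2.2(ii) applies with $s=s_t$ and gives $g(b^\omega,x_t)=\gamma_t$. Multiplying over $t$, we obtain

$$\log W_T(b^\omega)=\log\frac{\sigma_\omega(\xi_0)}{\sigma_\omega(\xi_T)}+\sum_{t=0}^{T-1}\log\Big(1+\frac{\eta Y_t}{\sigma_\omega(\xi_t)}\Big). \tag{10}$$

We now choose $\omega$. Fix $\xi$, average over a uniform $\omega$, and use $1/\sigma=\int_0^\infty e^{-\sigma r}dr$. The average factors over $i\in J$, which gives

$$\mathbb E_\omega\Big[\frac{\omega_J}{\sigma_\omega(\xi)}\Big]=\kappa\,\xi_J,\qquad\kappa=\int_0^\infty e^{-(1-3c/8)r}\sinh^k\Big(\frac{cr}{8k}\Big)\,dr.$$

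From $\sinh r\ge r$ for $r\ge0$, and $k!\ge(k/e)^k$, we get
$$\kappa\ge\Big(\frac c{8k}\Big)^kk!\ge\Big(\frac c{22}\Big)^k.$$
Multiply the identity by $Y$ and take expectations over $(\xi,Y)$. This shows that some $\omega$ satisfies $|\mathbb E[Y/\sigma_\omega(\xi)]|\ge\kappa\lambda\ge\rho$. After possibly replacing $Y$ by $-Y$ in the construction, we have $\mathbb E[Y/\sigma_\omega(\xi)]\ge\rho$.

Apply $\log(1+r)\ge r-r^2$, valid for $r\ge-1/2$, to (10). Since $1/2\le\sigma_\omega\le1$,

$$\mathbb E\log W_T(b^\omega)\ge-\log2+T(\eta\rho-4\eta^2)=\frac{\rho^2T}{16}-\log2.$$

The market is independent of the strategy's random bits, and $s_T\cdot v_T\ge V_T/2$. Under either form of the guarantee in Definition 3.1, it follows that
$$\mathbb E[Z\mid\text{market}]\ge\tfrac12\big(\log W_T(b^\omega)-R-\log2\big)^+.$$
Taking expectations and using $R\le\rho^2T/16-4$ gives

$$\mathbb E Z\ge\tfrac12(4-2\log2)\ge1. \tag{11}$$

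#### B.2.4 The test

For each of the labels $Y$ and $-Y$, estimate $\mathbb EZ$ from independent runs. By Hoeffding's inequality, $O(T^2\log(2/\delta))$ runs make both estimates accurate within $1/4$ with probability at least $1-\delta$. Answer "planted" if either estimate exceeds $2/3$. By (9) and (11), this answer is correct whenever the estimates are accurate. Each run takes time $O(\tau+nT)$. ∎

### B.3 Proofs of Corollaries 4.3 and 4.4

Given a universal strategy, choose

$$T=\big\lceil(80\,n^a/\rho^2)^{1/\alpha}\big\rceil. \tag{12}$$

Then $\rho^2T/16\ge5n^aT^{1-\alpha}\ge n^aT^{1-\alpha}+4$, so Theorem 4.2 applies.

*Proof of Corollary 4.3.* We use the standard device of guessing the secret in blocks. Let $k=\lceil\sqrt{m\log q}\,\rceil\le m$. Split $[m]$ into $k$ nonempty blocks of size at most $\lceil m/k\rceil$, and write $u^{(j)}$ for the restriction of $u$ to block $j$.

Take a sample $(u,y)$. For every block $j$ and every vector $w'$ over $\mathbb Z_q$ indexed by that block, compute the cosine and the sine of $2\pi\,u^{(j)}\cdot w'/q$. Replace each of these numbers, independently, by a random sign with that mean. These signs form $\xi$, and
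$$d\le2kq^{\lceil m/k\rceil}=\exp\big(O(\sqrt{m\log q})\big).$$
In the same way, form two candidate labels with means $\cos(2\pi y/q)$ and $\sin(2\pi y/q)$.

If $y$ is uniform and independent of $u$, both labels give the null case. If $y=u\cdot w+e$, then

$$\cos(2\pi e/q)=\operatorname{Re}\Big[\exp(2\pi\mathrm i\,y/q)\prod_{j=1}^k\exp\big(-2\pi\mathrm i\,u^{(j)}\cdot w^{(j)}/q\big)\Big].$$

The right side expands into $2^k$ signed products. Each contains one label mean and one feature mean from every block. Some product has expectation at least $\lambda_02^{-k}$ in absolute value, and independent rounding preserves that expectation. Hence one of the two labels gives the planted case with $\lambda=\lambda_02^{-k}$.

Run the test of Theorem 4.2 for both labels. By (12), both $n$ and $T$ are $\exp(O(\sqrt{m\log q}))$, and the total time is polynomial in them. ∎

*Proof of Corollary 4.4.* Fix $i\in[d]$ and replace the $i$th coordinate of every sample by a fresh uniform sign. This gives the null case if $i\in J$, and the planted case with $\lambda=1/2$ if $i\notin J$. Thus $d$ tests with $\delta=1/(3d)$ recover $J$ with probability at least $2/3$.

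We have $d\le(1/c)^k$ and $22/c\le(1/c)^6$. By (12), $T\le(1/c)^{Bk}$ for some $B=B(a,\alpha)$. Therefore
$$\mathrm{poly}(n,T)=(1/c)^{O(k)}=d^{o(k)},\qquad n^{\beta\log T/\log(1/c)}\le(8d)^{B\beta k}.$$
The total time is $d^{(B\beta+o(1))k}$. ∎

### B.4 Proof of Proposition 4.5

We reduce from MAX-CUT on a graph with vertex set $[m]$, $m\ge3$, and nonempty edge set $E$. Use $n=2m$ assets, named $i^+$ and $i^-$ for $i\in[m]$, and write $\pi_i=b(\{i^+,i^-\})$. Let $f(r)=-\log(1-cr)$. On $[0,1]$ we have $0\le f'\le1$ and $c^2\le f''\le1$.

We use two kinds of days. In each case Lemma 2.2(ii) applies with $s=1-c$ on the named set and $s=1$ elsewhere.

- A *vertex day* has $x=1$ on $\{i^+,i^-\}$ and $x=0$ elsewhere. Then $g(b,x)=(1-c)\pi_i/(1-c\pi_i)$.
- An *$A$-day* has $x=1/(1-c)$ on $A$ and $x=1$ elsewhere. Then $\log g(b,x)=f(b(A))$.

A period contains $L=\lceil4|E|^2m^3/c^2\rceil$ vertex days for each vertex. For each edge $\{i,j\}$, it also contains the $A$-days for $A=\{i^+,j^-\}$ and $A=\{i^-,j^+\}$. The log-wealth over a period is $L\Psi(b)+H(b)$, where

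$$\Psi(b)=\sum_i\big[\log((1-c)\pi_i)+f(\pi_i)\big],\qquad H(b)=\sum_Af(b(A)).$$

Call $b$ *balanced* if every $\pi_i=1/m$. On balanced portfolios, $\Psi$ takes a constant value $\Psi^*$. Since $H$ is convex, its maximum $H^*$ over them is attained at an extreme point. Such a point selects one asset from each pair and so defines a cut. An uncut edge contributes $2f(1/m)$ and a cut edge contributes $f(2/m)$. Hence

$$H^*=2|E|f(1/m)+\Gamma\cdot\mathrm{MaxCut},\qquad\Gamma=f(2/m)-2f(1/m)\ge c^2/m^2.$$

Now take any $b$ with positive wealth, and let $\nu^2=\sum_i(\pi_i-1/m)^2$. For $0<r\le m$,
$$r-1-\log r=\int_1^r\frac{t-1}t\,dt\ge\frac{(r-1)^2}{2m}.$$
Using this with $r=m\pi_i$, together with $f''\le1$ and $\sum_i\pi_i=1$, we get
$$\Psi(b)\le\Psi^*-\frac m2\nu^2+\frac12\nu^2\le\Psi^*-\nu^2.$$

Rescaling each pair gives a balanced $b'$ with $\|b-b'\|_1\le\sqrt m\,\nu$. Thus $H(b)\le H^*+2|E|\sqrt m\,\nu$. Maximizing over $\nu$ yields

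$$0\le\max_b\big[L\Psi(b)+H(b)\big]-\big(L\Psi^*+H^*\big)\le\frac{|E|^2m}L\le\frac\Gamma4.$$

Repeat the period $N$ times, so that $T=N(Lm+2|E|)$. A polynomially large $N$ ensures $n^aT^{1-\alpha}\le N\Gamma/8$. An approximation as in the proposition then determines the integer $\mathrm{MaxCut}$ within $3/8$, and hence exactly. ∎

### B.5 Proof of Lemma 5.1

Define $F(s)=\big((s\cdot h)\psi(s)-h\big)/(\mathbf 1\cdot h)$. Then $s\cdot F(s)=0$. Since $s\cdot\psi(s)=1$ and $s\ge\mathbf 1/2$, we have $\|\psi(s)\|_1\le2$, so $\|F(s)\|_2\le3$.

Let $\kappa=\epsilon/18$ and $s^1=\mathbf 1$. Let $s^{j+1}$ be the Euclidean projection of $s^j+\kappa F(s^j)$ onto $S$. For every $s\in S$,

$$\|s^{j+1}-s\|_2^2\le\|s^j-s\|_2^2-2\kappa\,s\cdot F(s^j)+9\kappa^2.$$

Sum over $j\in[M]$ and use $\|s^1-s\|_2^2\le n/4$. This gives

$$\frac1M\sum_{j=1}^Ms\cdot F(s^j)\le\frac n{8\kappa M}+\frac{9\kappa}2\le\frac\epsilon2.$$

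Let $\mu$ be the empirical distribution of $s^1,\dots,s^M$, and define $v$ by (4). The last inequality implies
$$(1+\epsilon)\,s\cdot v\le s\cdot h+\frac\epsilon2\,\mathbf 1\cdot h\le(1+\epsilon)\,s\cdot h$$
for all $s\in S$. Hence $h-v\in K$. ∎

### B.6 Proof of Theorem 5.2

Write $\mathbb E_t$ for expectation over $(s,s')\sim\mu_{t-1}\times\mu_t$.

*Step 1: The algorithm is well defined.* Suppose that the weights constructed so far are positive. The outputs of VB-FTRL have positive entries, so the same holds for $\psi_t(s)$ and $v_t$. Consequently $h_{t+1}\ne0$ and $r_{t+1}>0$. As $\phi_\ell\le2$, every entry of $z_{t+1,\ell}$ is at least $1/2$, so the new weights are positive too.

Lemma 5.1 shows that all trades are allowed and that $\mathbf 1\cdot v_0\le\mathbf 1\cdot h_0=1$. Each $\mu_t$ has $O(nT^2)$ support points, which gives the stated running time.

*Step 2: No manager gains much.* The definition of $r_t$ gives
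$$\frac{p_{t-1}(s)\cdot(x_t\circ s')}{r_t(s,s')}=s\cdot p_{t-1}(s).$$
It follows that

$$\sum_\ell\theta_{t+1,\ell}=\sum_\ell\theta_{t-1,\ell}+\frac14\,\mathbb E_t\Big[p_{t-1}(s)\cdot\Big(\frac{x_t\circ s'}{r_t(s,s')}-s\Big)\Big]=\sum_\ell\theta_{t-1,\ell}.$$

The weights therefore always sum to $1$. Each starts at $n^{-D}$ and never exceeds $1$. So the sum of $\log(b_{t-1,\ell}\cdot z_{t,\ell})$ over odd $t\in[T]$ is at most $D\log n$, and likewise over even $t$. Applying (3) to both copies gives

$$\sum_{t=1}^T\log(b\cdot z_{t,\ell})\le2(R_0+D\log n)\qquad\text{for all }\ell\text{ and all }b\in\Delta_n. \tag{13}$$

*Step 3: Averaging over lists.* Fix $b$ with $W_T(b)>0$, and define

$$Q_t(s,s')=\frac{s'\cdot(x_t\circ b)}{(s\cdot b)\,r_t(s,s')}>0,$$
$$w_\ell(s)=\frac{\phi_\ell(s)(s\cdot b)}4,\qquad u_\ell(s)=w_\ell(s)+\frac{(1-s\cdot b)^{D+1}}4.$$

Then $b\cdot z_{t,\ell}=\mathbb E_t[1-w_\ell+w_\ell Q_t]$. Moreover, $w_\ell\in[1/8,1/2]$ and $0\le u_\ell-w_\ell\le c^{D+1}/4$.

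For $u,w\in(0,1)$ and $Q>0$, concavity of the logarithm and $\log r\le r-1$ give

$$
\begin{aligned}
\log(1-w+wQ)&\ge u\log\frac{wQ}u+(1-u)\log\frac{1-w}{1-u}\\
&\ge u\log Q-\frac{(u-w)^2}{w(1-w)}.
\end{aligned}
$$

Since $w_\ell(1-w_\ell)\ge7/64$, Jensen's inequality yields

$$\log(b\cdot z_{t,\ell})\ge\mathbb E_t\big[u_\ell(s)\log Q_t(s,s')\big]-\tfrac47c^{2D+2}.$$

Average this over a list $\ell$ whose entries are drawn independently from $b$. By (5), $\mathbb E_\ell[u_\ell(s)]=1/4$ for every $s$. Summing over $t$ and using (13), we obtain

$$\sum_{t=1}^T\mathbb E_t\log Q_t\le8(R_0+D\log n)+3c^{2D+2}T. \tag{14}$$

*Step 4: The wealth of the CRP.* By Lemma 2.2(i), $s'\cdot(x_t\circ b)\ge g(b,x_t)(s'\cdot b)$. Hence

$$\mathbb E_t\log Q_t\ge\log g(b,x_t)+\mathbb E_{\mu_t}\log(s\cdot b)-\mathbb E_{\mu_{t-1}}\log(s\cdot b)-\mathbb E_t\log r_t.$$

The two middle terms telescope, and $s\cdot b\in[1/2,1]$. Therefore

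$$\log W_T(b)\le\sum_{t=1}^T\mathbb E_t\log Q_t+\sum_{t=1}^T\mathbb E_t\log r_t+\log2. \tag{15}$$

*Step 5: The wealth of the algorithm.* Let $\Phi_t=\mathbb E_{\mu_t}\log(s\cdot h_t)$, so that $\Phi_0\ge-\log2$. By (4), every $s'\in S$ satisfies

$$s'\cdot h_t=\frac1{1+\epsilon}\,\mathbb E_{s\sim\mu_{t-1}}\big[(s\cdot h_{t-1})\,r_t(s,s')\big].$$

Jensen's inequality gives $\Phi_t\ge\Phi_{t-1}+\mathbb E_t\log r_t-\epsilon$. Also $\mathbf 1\cdot\psi_T(s)\ge s\cdot\psi_T(s)=1$, so (4) and Jensen's inequality give $\log V_T\ge\Phi_T-\epsilon$. Since $(T+1)\epsilon=1$,

$$\log V_T\ge\sum_{t=1}^T\mathbb E_t\log r_t-\log2-1. \tag{16}$$

Subtract (16) from (15) and apply (14). As $2\log2+1\le3$, this proves the regret bound.

Finally, the stated choice of $D$ satisfies $c^{2D+2}T\le1$ and $0\le D\le\frac{\log T}{2\log(1/c)}\le\log T$. The regret is then $O(n\log(T+n))$, and the running time is $n^{\log T/(2\log(1/c))}\,\mathrm{poly}(n,T)$. ∎
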